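# Optimal Data Reduction for Clustering under Fuzzy Rescaling and Minkowski Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Triangular Fuzzy Rescaling Distance ($d_{TR}$) was proposed for clustering and for building synthetic indicators from heterogeneous fuzzy data. This paper determines how many records these tasks need. A coreset is a weighted subset of the records that preserves, within a factor $1\pm\varepsilon$, the sum of $z$-th powers of distances to every set of $k$ prototypes. Let $\lambda$ be the exponent of the distance, $q=\max\{2,\lambda\}$ and $1\le z\le q$. We prove that the optimal coreset size is
$$k\varepsilon^{-q}+\min\{k^{2-2/(q+z)}\varepsilon^{-2},\;k\varepsilon^{-q-z}\},$$
up to a polylogarithmic factor from above and a subpolynomial factor from below. The size is independent of the number of records, the number of attributes and the shape of the fuzzy numbers. For crisp data, the result gives dimension-free coresets in $\ell_\lambda$ for every finite $\lambda>2$. It also closes the remaining polynomial gap for Euclidean $k$-means and $k$-median.

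**Keywords:** Fuzzy Distance, Minkowski Distance, Clustering, Coresets, Synthetic Indicators.

## 1 Introduction

Many methods of data analysis and decision aiding compare a large collection of records with a few prototypes, such as cluster centers or ideal profiles. For fuzzy records measured on different scales, Soria, Valls and Hernández [1] introduced the distance $d_{TR}$, which combines rescaled attribute differences through a Minkowski exponent $\lambda$. They proved that it is a bounded, scale-invariant and origin-invariant metric. They proposed synthetic indicators and clustering as applications, and left parameter tuning and other fuzzy shapes for future work.

A basic question about such a distance is how many records are needed to evaluate all possible prototypes reliably. Coresets [2] make this question precise. In Euclidean space their size need not depend on the dimension [3–5]. Up to logarithms, the best upper bound is $\min\{k^{2-2/(2+z)}\varepsilon^{-2},k\varepsilon^{-2-z}\}$ [6–8]. The known lower bounds are $k\varepsilon^{-2}$ [6] and, when $k$ is at least of order $\varepsilon^{-2-z}$, the matching bound $k\varepsilon^{-2-z}$ of Huang, Li and Wu [8]. A polynomial gap remains for smaller $k$. For $k$-means with $k=\varepsilon^{-2}$, these results place the answer between $\varepsilon^{-4}$ and $\varepsilon^{-5}$.

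Less is known for other exponents. Huang and Vishnoi [5] treat $\ell_\lambda$ with $\lambda<2$ by embedding a power of the distance into Hilbert space. No such isometric embedding exists for $\lambda>2$. There, the general constructions [9, 10] depend on the dimension or on the size of the metric space. To our knowledge, no dimension-free bound was available for any $\lambda>2$.

This paper determines the optimal size, up to subpolynomial factors, for every finite $\lambda\ge1$, every $k$ and fuzzy numbers of any shape. The upper bound uses a stratified form of sensitivity sampling [9]. Its analysis borrows chaining and the comparison with an approximate solution from [6–8]. The new ingredient is a dimension-free estimate for differences of distances (Proposition 3). The lower bound follows [8] in spending most prototypes on a small part of the data. The new ingredient there is a product construction in which several prototypes jointly control the cost of each record.

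Section 2 gives the definitions and the standard tools. Section 3 states and proves the main theorem. Sections 4 and 5 contain a numerical example and an application, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Fuzzy Numbers and the Rescaling Distance

A *record* is a tuple $\tilde f=(\tilde f_1,\dots,\tilde f_n)$ of fuzzy numbers, with $\tilde f_i$ supported in $[a_i,b_i]$. Its $\alpha$-cuts are written $[f_i^L(\alpha),f_i^U(\alpha)]$, the $0$-cut being the closed support.

**Definition 1 (Rescaling Distance).** Fix $M>0$, $1\le\lambda<\infty$, weights $\omega_i\ge0$ of sum one, and a probability measure $\nu$ on $[0,1]$. Set
$$d(\tilde f,\tilde g)=M\left(\sum_{i=1}^n\omega_i\left(\int\frac{|f_i^L-g_i^L|+|f_i^U-g_i^U|}{2(b_i-a_i)}\,d\nu\right)^{\lambda}\right)^{1/\lambda}.\tag{1}$$

For triangular numbers and $\nu$ uniform on $\{0,1\}$, this is exactly $d_{TR}$. For crisp records with equal weights and a common range, it is a multiple of the $\ell_\lambda$ distance.

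Rescaling the endpoint functions maps the records, with distances preserved, into a space
$$X=L_1\oplus\dots\oplus L_1,\qquad \|x\|=\Big(\sum_{i=1}^n\|x_i\|_1^\lambda\Big)^{1/\lambda}.$$
We prove the upper bound for arbitrary data and prototypes in $X$, where each $L_1$ is taken over any finite measure space.

### 2.2 Coresets

**Definition 2 (Coreset).** Let $P$ be a finite multiset and $z\ge1$. Write $d(x,S)=\min_{c\in S}d(x,c)$ and $\operatorname{cost}(S)=\sum_{x\in P}d(x,S)^z$. A *$(k,\varepsilon)$-coreset* is a function $w:P\to[0,\infty)$ such that
$$\Big|\sum_{x\in P}w(x)\,d(x,S)^z-\operatorname{cost}(S)\Big|\le\varepsilon\operatorname{cost}(S)\tag{2}$$
for every set $S$ with $1\le|S|\le k$. Its *size* is the number of records of positive weight.

The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Throughout, $q=\max\{2,\lambda\}$ and $1\le z\le q$. The letter $C$ denotes positive constants that depend only on $\lambda$ and $z$ and may change between occurrences.

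### 2.3 Probabilistic Tools

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $|\cdot|$ denote a Euclidean or Hilbert norm. For bounded $A\subset\mathbb R^m$, put
$$\operatorname{Rad}(A)=\mathbb E\sup_{v\in A}\sum_l\xi_lv_l .$$
This quantity is unchanged by translating $A$. The *entropy* $H(A,\delta)$ is the logarithm of the least number of sets of sup-norm diameter at most $\delta$ that cover $A$. We use four known facts.

**(F1) Contraction** [11]. Suppose that $\psi,\phi,\phi'$ map a common set into $\mathbb R^m$ and always satisfy
$$|\psi_l(c)-\psi_l(c')|\le|\phi_l(c)-\phi_l(c')|+|\phi'_l(c)-\phi'_l(c')|.$$
Then their images satisfy $\operatorname{Rad}(\psi)\le2\operatorname{Rad}(\phi)+2\operatorname{Rad}(\phi')$.

**(F2) Concentration** [12, Ch. 6]. If $|v|\le\sigma$ on $A$, then $\sup_A\sum_l\xi_lv_l$ exceeds $\operatorname{Rad}(A)+u\sigma$ with probability at most $e^{-u^2/8}$. Consequently, if $A=A_1\cup\dots\cup A_K$, then
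$$\mathbb E\sup_A\Big|\sum_l\xi_lv_l\Big|\le\max_j\operatorname{Rad}(A_j)+C\sigma\sqrt{\log 2K}.$$

**(F3) Shattering** [13]. Let $A\subset[-C,C]^m$, $0<\delta\le1$ and $D\ge1$. Suppose that every projection of $A$ onto a set $I$ of more than $D$ coordinates has $\operatorname{Rad}<\delta|I|/8$. Then $H(A,\delta)\le CD\log^2(2m/\delta)$. This is the covering bound in terms of fat-shattering dimension, since a set $I$ shattered with margin $\gamma$ has $\operatorname{Rad}\ge\gamma|I|$.

**(F4) Chaining** [12, Ch. 13]. If $A\subset[-C\eta,C\eta]^m$, $\kappa_l\ge0$ and $\varepsilon>0$, then
$$\operatorname{Rad}\{(\kappa_lv_l)_l:v\in A\}\le C\varepsilon\sum_l\kappa_l+C|\kappa|\sum_\delta\delta\sqrt{H(A,\delta)},$$
where $\delta$ runs over those numbers $\eta,\eta/2,\eta/4,\dots$ that are at least $\varepsilon/2$.

## 3 Optimal Coresets for the Rescaling Distance

### 3.1 Definition and Main Result

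**Definition 3 (Critical Size).** For an integer $k\ge1$ and $0<\varepsilon\le1/2$, let
$$\Phi=\Phi(k,\varepsilon)=k\varepsilon^{-q}+\min\{k^{2-2/(q+z)}\varepsilon^{-2},\;k\varepsilon^{-q-z}\}.\tag{3}$$

**Theorem 1 (Optimal Size).**

a) Every finite data set in $X$, and hence every finite set of records under (1), has a $(k,\varepsilon)$-coreset of size at most $C\Phi\log^C(k/\varepsilon)$.

b) For every $k$ and every $\varepsilon\le1/C$, there is a set of crisp records for which every $(k,\varepsilon)$-coreset under $d_{TR}$ has size at least $\Phi\cdot2^{-C\sqrt{\log(1/\varepsilon)}}$. The lower bound $k\varepsilon^{-q}/C$ also holds, and so does $\Phi/C$ when $k\ge\varepsilon^{-q-z}$.

Both parts hold for the spaces $\ell_\lambda^n$, with $n$ unrestricted.

Part a) is Proposition 5, and part b) is Proposition 7.

### 3.2 Properties of Distance Functions

**Proposition 1 (Distances in $L_1$).** Let $t>0$, $w\in\mathbb R^m$, and $x_1,\dots,x_m\in L_1$ with $\|x_l\|_1\le mt$. Then
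$$\operatorname{Rad}\{(w_l\|x_l-c\|_1)_l:\|c\|_1\le t\}\le Ct|w|\sqrt{\log2m}.$$
The same statement holds in Hilbert space.

*Proof.* Put $G(\theta,r)=\sum_l\xi_lw_l\operatorname{sgn}(r-x_l(\theta))$. Then
$$\sum_l\xi_lw_l(\|x_l-c\|_1-\|x_l\|_1)=\int\!\!\int_0^{c(\theta)}G(\theta,r)\,dr\,d\theta .$$
The region of integration has measure at most $t$. The set $E=\{(\theta,r):|r|\le\max_l|x_l(\theta)|\}$ has measure at most $2m^2t$, and $|G|=|\sum_l\xi_lw_l|$ outside $E$. For any $\tau>0$, the integral is therefore at most
$$t\Big|\sum_l\xi_lw_l\Big|+t\tau+\int_E(|G|-\tau)_+ ,$$
which does not depend on $c$. Take $\tau=|w|\sqrt{8\log2m}$. Hoeffding's inequality gives $\mathbb E(|G|-\tau)_+\le C|w|m^{-4}$ at each point, and the bound follows. Finally, Gaussian variables embed every Hilbert space linearly and isometrically into an $L_1$ space. ■

**Proposition 2 (One Attribute).** Let $t>0$ and let $x_l,y_l\in L_1$, $l\le m$, have norm at most $mt$. Put $u_l=\|x_l-y_l\|_1$, $v_l=\|y_l\|_1$, and
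$$F_l(c)=\|x_l-c\|_1^\lambda-\|y_l-c\|_1^\lambda,\qquad \beta_l(t)=\max\{t,u_l,v_l\}^{\lambda-1}\min\{t,\sqrt{tu_l}\}.$$
Then $|F_l(c)-F_l(0)|\le C\beta_l(t)$ whenever $\|c\|_1\le t$, and
$$\operatorname{Rad}\{F(c):\|c\|_1\le t\}\le C|\beta(t)|\sqrt{\log2m}.$$

*Proof.* Let $w_l=\max\{t,u_l,v_l\}^{\lambda-1}$. The mean value theorem gives both $|F_l(c)|\le Cw_lu_l$ and $|F_l(c)-F_l(0)|\le Cw_lt$. These imply the first claim.

For the second claim, treat two sets of indices separately. If $u_l\ge t$, then $\beta_l=w_lt$, and $F_l$ is a $Cw_l$-Lipschitz function of the two distances. So (F1) and Proposition 1 apply.

Now consider the indices with $0<u_l<t$. The map
$$\hat c(\theta,r)=\mathbf 1[r<c(\theta)]-\mathbf 1[r<0]$$
takes values in an $L_2$ space and satisfies $|\hat x-\hat c|^2=\|x-c\|_1$. Write $\hat x_l-\hat y_l=\sqrt{u_l}\,e_l$ with $|e_l|=1$, and put $y_l^\tau=(1-\tau)\hat y_l+\tau\hat x_l$. Then
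$$F_l(c)=2\lambda\sqrt{u_l}\int_0^1|y_l^\tau-\hat c|^{2\lambda-2}\langle y_l^\tau-\hat c,e_l\rangle\,d\tau .$$
The function $(r,s)\mapsto r^{2\lambda-2}s$ is $Cw_l$-Lipschitz on the convex set $|s|\le r\le3\max\{t,u_l,v_l\}^{1/2}$. For each fixed $\tau$, (F1) thus reduces the estimate to the two families
$$\big(w_l\sqrt{u_l}\,|y_l^\tau-\hat c|\big)_l\quad\text{and}\quad\big(w_l\sqrt{u_l}\,\langle\hat c,e_l\rangle\big)_l,\qquad|\hat c|\le\sqrt t .$$
Since $|y_l^\tau|\le\sqrt{mt}$, Proposition 1 bounds the first by $C|\beta|\sqrt{\log2m}$. The Cauchy–Schwarz inequality bounds the second by $|\beta|$. Integrating over $\tau$ completes the proof. ■

For $J\ge1$ and $0<\eta\le1$, define
$$\Gamma=\Gamma(J,\eta)=\min\{J^{1-2/q},\;\eta J^{1-1/q}\}.$$
Note that $\Gamma\ge\eta$ and that $\Gamma$ is nondecreasing in $J$.

**Proposition 3 (Differences of Distances).** Let $x_l,y_l$, $l\le m$, lie in the unit ball of $X$. Suppose that $\|x_l-y_l\|\le\eta\le1$ and that the $y_l$ take at most $J$ values. Then
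$$\operatorname{Rad}\{(\|x_l-c\|^\lambda-\|y_l-c\|^\lambda)_l:\|c\|\le1\}\le C\sqrt{\log2m}\,\big(\sqrt{m\Gamma}+\eta m^{1-1/q}\big).\tag{4}$$

*Proof.* We may assume $J\le m$. If $m\eta\le1$, the trivial bound $Cm\eta$ suffices. So assume $m\eta>1$, in which case additive constants can be absorbed in (4).

*Step 1. Separate the attributes.* Use the notation of Proposition 2 with an extra index $i$ for the attribute. Let $s_i=\max_l\max\{\|x_{li}\|_1,\|y_{li}\|_1\}$, so that $\sum_is_i^\lambda\le2m$. Attributes with $s_i=0$ contribute nothing. For the others, put
$$T_i=\{2^rs_i/m:\ r=0,1,\dots,\lceil2\log_2m\rceil\},\qquad Z_i(t)=\sup_{\|c_i\|_1\le t}\sum_l\xi_l\big(F_{li}(c_i)-F_{li}(0)\big).$$

Fix $c$ with $\|c\|\le1$. If $\|c_i\|_1>ms_i$, then
$$|F_{li}(c_i)-F_{li}(0)|\le Cs_i\|c_i\|_1^{\lambda-1}\le C\|c_i\|_1^\lambda/m .$$
Such attributes contribute at most $C$ in total. For every other attribute, let $t_i$ be the least element of $T_i$ that is at least $\|c_i\|_1$. Then $t_i\le2\|c_i\|_1+s_i/m$, so $\sum_it_i^\lambda\le C$.

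Let $K$ be a sufficiently large constant multiple of $\sqrt{\log2m}$. Proposition 2 and (F2) give, for $t\in T_i$,
$$\mathbb E\big(Z_i(t)-K|\beta_i(t)|\big)_+\le Cm^{-\lambda-3}|\beta_i(t)|\le Cm^{-2}s_i^\lambda ,$$
where $\beta_i=(\beta_{li})_l$. These bounds sum to at most $C$ over all $i$ and $t\in T_i$. It remains to prove that $\sum_it_i^\lambda\le C$ implies
$$\sum_i|\beta_i(t_i)|\le C\big(\sqrt{m\Gamma}+\eta m^{1-1/q}\big).$$
We split the entries $\beta_{li}$ according to which of $t_i,u_{li},v_{li}$ is largest.

*Step 2. Entries where $t_i$ is largest.* By the inequalities of Hölder and Minkowski, their contribution is at most
$$\sum_it_i^{\lambda-1/2}\Big(\sum_lu_{li}\Big)^{1/2}\le C\Big(\sum_i\Big(\sum_lu_{li}\Big)^\lambda\Big)^{1/(2\lambda)}\le C\sqrt{m\eta}.$$

*Step 3. Entries where $u_{li}$ is largest.* These equal $t_iu_{li}^{\lambda-1}$. If $\lambda\ge2$, then $2\lambda-2\ge\lambda$, and their contribution is at most
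$$\sum_it_i\Big(\sum_lu_{li}^\lambda\Big)^{1-1/\lambda}\le C(m\eta^\lambda)^{1-1/\lambda}\le C\eta m^{1-1/q}.$$
If $\lambda<2$, each entry is at most $(t_iu_{li})^{\lambda/2}$. Cauchy–Schwarz then gives $C\sqrt{m\eta^\lambda}\le C\sqrt{m\eta}$.

*Step 4. Entries where $v_{li}$ is largest.* Divide the indices $l$ into at most $2J$ groups, each of size at most $h=\lceil m/J\rceil\le 2m/J$ and with a common $y_l$. For group $j$, let $v_{ji}$ be the common value of $v_{li}$, and let $U_{ji}$ be the sum of its $u_{li}$. Put
$$\bar v_i=\Big(\sum_jv_{ji}^\lambda\Big)^{1/\lambda},\qquad\bar U_i=\Big(\sum_jU_{ji}^\lambda\Big)^{1/\lambda}.$$
Then $\sum_i\bar v_i^\lambda\le2J$ and $\sum_i\bar U_i^\lambda\le2J(h\eta)^\lambda$. We bound the contribution in two ways.

First, each entry is at most $t_iv_{li}^{\lambda-1}$. For $\lambda\ge2$ this gives $\sqrt h\sum_it_i\bar v_i^{\lambda-1}\le C\sqrt h\,J^{1-1/\lambda}$. For $\lambda<2$ each entry is at most $(t_iv_{li})^{\lambda/2}$, which gives $C\sqrt m$. Both bounds are at most $C\sqrt{mJ^{1-2/q}}$.

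Second, each entry is at most $v_{li}^{\lambda-1}\sqrt{t_iu_{li}}$, and
$$\sum_jv_{ji}^{2\lambda-2}U_{ji}\le\bar v_i^{\lambda-1}\sum_jv_{ji}^{\lambda-1}U_{ji}\le\bar v_i^{2\lambda-2}\bar U_i .$$
Hölder's inequality with exponents $2\lambda$, $\lambda/(\lambda-1)$, $2\lambda$ bounds the contribution by
$$\sum_it_i^{1/2}\bar v_i^{\lambda-1}\bar U_i^{1/2}\le CJ^{1-1/\lambda}(J^{1/\lambda}h\eta)^{1/2}\le C\sqrt{m\eta J^{1-1/q}}.$$
The smaller of the two bounds is $C\sqrt{m\Gamma}$. ■

For a scale $s>0$, write $\tau(x,s;c)=\min\{\|x-c\|/s,\,1\}$.

**Proposition 4 (Entropy at All Scales).** Let $x_l,y_l\in X$ and $s_l>0$ for $l\le m$, and let $0<\delta\le1$. Put $L=C\log^C(2m/\delta)$, and let $c$ range over all of $X$.

a) The vectors $(\tau(x_l,s_l;c))_l$ have $\delta$-entropy at most $L\delta^{-q}$.

b) Suppose that $\|x_l-y_l\|\le\eta s_l$, that $\delta\le\eta\le1$, and that the $y_l$ take at most $J$ values. Then the vectors $\big(\tau(x_l,s_l;c)^\lambda,\tau(y_l,s_l;c)^\lambda\big)_l$ have $\delta$-entropy at most $L\big(\Gamma\delta^{-2}+(\eta/\delta)^q\big)$.

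*Proof. Step 1. The unit ball.* Assume first the setting of Proposition 3. That proposition applies to every subset of the indices. By (F3), the differences in (4) have entropy at most $L(\Gamma\delta^{-2}+(\eta/\delta)^q)$.

Take in particular $y_l=0$ and $J=\eta=1$, and discretize the number $\|c\|^\lambda$. This shows that, for any points in the unit ball, the vectors $(\|x_l-c\|^\lambda)_l$ have entropy at most $L\delta^{-q}$.

If the $y_l$ take at most $J$ values, then $(\|y_l-c\|^\lambda)_l$ therefore has entropy at most $L\min\{J,\delta^{-q}\}$. This minimum is at most both $J^{1-2/q}\delta^{-2}$ and $J^{1-1/q}\delta^{-1}$. As $\delta\le\eta$, it is at most $\Gamma\delta^{-2}$. Adding the differences shows that $(\|x_l-c\|^\lambda,\|y_l-c\|^\lambda)_l$ satisfies the bound in b).

*Step 2. Arbitrary scales.* We now prove b), and also a) with $\tau^\lambda$ in place of $\tau$. For the latter, set $y_l=x_l$.

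Call $l$ *active* if $\|y_l-c\|<2s_l$. The coordinates of an inactive index equal 1. If any index is active, fix an active index $o$ of least scale. There are at most $m+1$ cases in all, and in each case with an active index:

- An index with $s_l<s_o$ or with $\|y_l-y_o\|\ge4s_l$ is inactive.
- If $s_l\ge4\lambda s_o/\delta$, the coordinates of $l$ are within $\delta/2$ of their values at $c=y_o$.
- The remaining indices form $C\log(2/\delta)$ classes of the form $s/2<s_l\le s$. In such a class, $x_l$, $y_l$ and $c$ lie within $5s$ of $y_o$.

For each class, move $y_o$ to the origin, divide by $5s$, and apply Step 1 with accuracy $10^{-\lambda}\delta$. The product of the resulting covers has the required size.

*Step 3. Remove the power in a).* Apply Step 2 with each $x_l$ listed at all the scales $2^{-r}s_l$, $0\le r\le\lceil\log_2(1/\delta)\rceil$. Let $\tau\ge\tau'$ be the values of $\tau(x_l,s_l;\cdot)$ at two prototypes. If $\tau\le\delta$, they differ by at most $\delta$. Otherwise choose $r$ with $1/2<2^r\tau\le1$. The coordinates at scale $2^{-r}s_l$ differ by
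$$(2^r\tau)^\lambda-(2^r\tau')^\lambda\ge2^{1-\lambda}(\tau-\tau').$$
So accuracy $2^{1-\lambda}\delta$ in Step 2 suffices. ■

### 3.3 Upper Bound

Choose $Y\subset P$ with $|Y|\le k$ and $\operatorname{cost}(Y)\le C\operatorname{cost}(S)$ for all $S$ of size at most $k$. Such a set exists, because moving each prototype to its nearest record at most doubles its distance to any record. Local search finds one in polynomial time from the pairwise distances [14].

Partition $P$ into clusters $P_j$ according to the nearest point $y_j\in Y$. Put $N_j=|P_j|$, and let $\Delta_j^z$ be the mean of $d(x,y_j)^z$ over $P_j$. A cluster with $\Delta_j=0$ is represented exactly by $y_j$ with weight $N_j$, and is ignored below. For $x\in P_j$, define
$$\rho(x)=\max\{d(x,y_j),\Delta_j\},\qquad B_j=\sum_{x\in P_j}\rho(x)^z,\qquad B=\sum_jB_j .$$
Thus $N_j\Delta_j^z\le B_j\le2N_j\Delta_j^z$.

**Definition 4 (Weighted Sample).** Given $m\ge k$, draw $m_j=\lceil m(B_j/B+1/k)\rceil$ records independently from each $P_j$, with probabilities $\rho(x)^z/B_j$. Give each draw the weight $w(x)=B_j/(m_j\rho(x)^z)$.

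At most $3m$ records are kept.

**Proposition 5 (Sufficiency).** For $m=\lceil C\Phi\log^C(k/\varepsilon)\rceil$, the weighted sample is a $(k,\varepsilon)$-coreset with probability at least $4/5$.

*Proof.* It is enough to obtain (2) with $C\varepsilon$ in place of $\varepsilon$. Below, $L$ denotes factors of the form $C\log^C(2m/\varepsilon)$.

*Step 1. Remove the cost of the cluster centers.* Given $S$, let $D_j=d(y_j,S)$, and let $R_j$ be the least power of two that is at least $1+D_j/\Delta_j$. The triangle inequality gives
$$\sum_jB_jR_j^z\le C\sum_jN_j(\Delta_j+D_j)^z\le C\operatorname{cost}(S).\tag{5}$$
For $x\in P_j$, write $d(x,S)^z=D_j^z+g_S(x)$.

Each draw from $P_j$ has weight at most $2N_j/m_j$, and the total weight has mean $N_j$. Since $m_j\ge m/k$, Hoeffding's inequality shows that, with probability at least $9/10$, each total weight is within $\varepsilon N_j$ of $N_j$. By (5), the terms $D_j^z$ then cause an error of at most $C\varepsilon\operatorname{cost}(S)$ for every $S$.

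*Step 2. Remove the far clusters.* Put $s(x)=\rho(x)+R_j\Delta_j$. Then
$$\max\{d(x,S),D_j\}\le s(x)\le2R_j\rho(x),\qquad|g_S(x)|\le z\rho(x)s(x)^{z-1}.\tag{6}$$
Hence the true sum and the weighted sample sum of $|g_S|$ over $P_j$ are both at most $CB_jR_j^{z-1}$. By (5), the clusters with $R_j>1/\varepsilon$ cause an error of at most $C\varepsilon\operatorname{cost}(S)$.

Call the other clusters *near*. The *profile* of $S$ consists of the list of near clusters and their values $R_j$. There are at most $(2+\log_2(1/\varepsilon))^k$ profiles. A profile determines
$$T=B+\sum_{j\text{ near}}B_jR_j^z,$$
and $T\le C\operatorname{cost}(S)$. By symmetrization and Markov's inequality, it suffices to show that every fixed sample satisfies
$$\mathbb E_\xi\sup_S\Big|\sum_{x\text{ drawn from a near cluster}}\xi_x\frac{w(x)g_S(x)}{T}\Big|\le C\varepsilon.\tag{7}$$

*Step 3. Classify the draws.* Fix a profile. For a draw $x$ from a near cluster, put $\kappa_x=w(x)s(x)^z/T$. From (6) and the two lower bounds $m_j\ge mB_j/B$ and $m_j\ge m/k$, we obtain
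$$\sum_x\kappa_x\le2^z,\qquad m\kappa_x\le\Big(\frac{s(x)}{\rho(x)}\Big)^z\le\Big(\frac2\varepsilon\Big)^z,\qquad m\kappa_x\le2^zk\,\frac{B_jR_j^z}{T}.$$
Let $\Omega_1=\{x:m\kappa_x\le2\}$, and let $\Omega_V=\{x:V<m\kappa_x\le2V\}$ for $V=2,4,8,\dots$. A nonempty class has $V\le(2/\varepsilon)^z$ and the following properties:

- Its draws satisfy $\rho(x)\le\eta s(x)$, where $\eta=V^{-1/z}$.
- It meets at most $J=2^zk/V$ clusters.
- It satisfies $\sum_{x\in\Omega_V}\kappa_x^2\le CV/m$.

*Step 4. Bound the entropy of a class.* Let $A_V$ be the set of vectors $(g_S(x)/s(x)^z)_{x\in\Omega_V}$, where $S$ has the fixed profile. By (6), their entries lie in $[-z\eta,z\eta]$ and equal
$$\min_{c\in S}\tau(x,s(x);c)^z-\min_{c\in S}\tau(y_j,s(x);c)^z .$$
Apply Proposition 4 a) to each of the $k$ prototypes, repeating prototypes if necessary. This gives $H(A_V,\delta)\le kL\delta^{-q}$ for $\varepsilon/2\le\delta\le\eta$.

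Suppose that $\eta\le1/8$. From $s(x)\le3\rho(x)+2D_j$ we see that both $D_j$ and $d(x,S)$ are at least $3s(x)/16$. On $[3/16,1]$, the quantity $\tau^z$ is a Lipschitz function of $\tau^\lambda$. Proposition 4 b) therefore gives
$$H(A_V,\delta)\le kL\big(\Gamma\delta^{-2}+(\eta/\delta)^q\big).$$
For $\eta>1/8$, this bound follows from the previous one.

Since $z\le q$, we have $V\eta^q\le1$. Moreover,
$$V\Gamma\le C\min\{k^{1-2/q}V^{2/q},\;k^{1-1/q}V^{1/q-1/z}\}\le Ck^{1-2/(q+z)}.$$
Indeed, the first term increases with $V$, the second does not, and both equal $k^{1-2/(q+z)}$ at $V=k^{z/(q+z)}$. Combining the two entropy bounds, for $\varepsilon/2\le\delta\le\eta$ we get
$$V\delta^2H(A_V,\delta)\le kL\min\{\varepsilon^{2-q-z},\;k^{1-2/(q+z)}+\varepsilon^{2-q}\}\le L\varepsilon^2\Phi.\tag{8}$$

*Step 5. Combine the estimates.* Apply (F4) and (8) to each class, and sum over the logarithmically many classes. For one profile, the set of coefficient vectors in (7) has
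$$\operatorname{Rad}\le C\varepsilon+L\varepsilon\sqrt{\Phi/m}.$$
Each coefficient vector has squared Euclidean norm at most $\sum_VCV^{1-2/z}/m\le L\varepsilon^{2-q}/m$. By (F2), passing to all profiles adds at most $L\sqrt{k\varepsilon^{2-q}/m}\le L\varepsilon\sqrt{\Phi/m}$. The choice of $m$ now gives (7). ■

### 3.4 Lower Bound

**Proposition 6 (Incompressible Data).** There is $c_0\in(0,1]$, depending only on $q$ and $z$, with the following property. Let $R\ge2$, and let $G,J,I,D,Q$ be positive integers such that
$$G\le R^z,\qquad J\le R^q,\qquad(G-1)J+IDQ\le k,\qquad\varepsilon RD\,2^DQ^{D/2}\le c_0 .\tag{9}$$
Then some finite-dimensional $\ell_q$ space contains $GJIQ^D$ points of which every $(k,\varepsilon)$-coreset keeps at least half. Only finitely many sets $S$ are needed to force this.

*Proof. Step 1. The data.* Take distinct coordinate vectors $f_j$ for $j\le J$, and $e_{i,l,b}$ for $i\le I$, $l\le D$, $b\le Q$. On one further coordinate axis, place points $o_1,\dots,o_G$ so far apart that no record below is served by a prototype of another group. The data are
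$$x_{g,j,i,\tau}=o_g+Rf_j+2\sum_{l=1}^De_{i,l,\tau_l},\qquad\tau\in\{1,\dots,Q\}^D .$$
Each *group* $g$ contains $N_0=JIQ^D$ points.

*Step 2. The prototypes.* Fix a group $g$ and signs $\sigma_{j,i,l,b}\in\{-1,1\}$. Let $S_\sigma$ consist of the points $o_{g'}+Rf_j$ for $g'\ne g$ and $j\le J$, together with
$$c_{i,l,b}=o_g+(R+1)e_{i,l,b}+\sum_j\sigma_{j,i,l,b}f_j .$$
By (9), $|S_\sigma|\le k$. Every point outside group $g$ has cost $2^zD^{z/q}$, whatever the signs.

For $x=x_{g,j,i,\tau}$ and each $l\le D$,
$$\|x-c_{i,l,\tau_l}\|_q^q=(R-\sigma_{j,i,l,\tau_l})^q+K,\qquad K=(R-1)^q+J-1+(D-1)2^q .$$
The $q$-th power of the distance from $x$ to any other prototype is at least $(R+1)^q+K+2^q$. So the nearest prototype is one of these $D$, and
$$d(x,S_\sigma)^z=\big((R-1)^q+K\big)^{z/q}+\gamma\prod_{l=1}^D\frac{1-\sigma_{j,i,l,\tau_l}}2,\tag{10}$$
where $\gamma=((R+1)^q+K)^{z/q}-((R-1)^q+K)^{z/q}$. Since $(R+1)^q+K\le CDR^q$ and $z\le q$, the mean value theorem bounds $\gamma$ from below. Using also $G\le R^z$, we get
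$$\gamma\ge D^{z/q-1}R^{z-1}/C,\qquad\operatorname{cost}(S_\sigma)\le CD^{z/q}R^zN_0 .\tag{11}$$

*Step 3. The error.* Suppose that a coreset $w$ omits more than half of the points. Choose a group $g$ in which it omits more than half. For each pair $(j,i)$, let $\zeta_{ji}\le Q^D$ count the omitted points $x_{g,j,i,\tau}$, and put
$$\Pi_{ji}(\sigma)=\sum_\tau\big(w(x_{g,j,i,\tau})-1\big)\prod_{l=1}^D\frac{1-\sigma_{j,i,l,\tau_l}}2 .$$
Each omitted point contributes its own monomial of degree $D$, with coefficient $\pm2^{-D}$. By Parseval's identity, $\Pi_{ji}$ has variance at least $4^{-D}\zeta_{ji}$ under uniform signs. Hence
$$\max\Pi_{ji}-\min\Pi_{ji}\ge2^{-D}\sqrt{\zeta_{ji}}\ge2^{-D}Q^{-D/2}\zeta_{ji}.$$

Different pairs $(j,i)$ use disjoint sets of signs. So one choice $\sigma$ maximizes all these polynomials, and another choice $\sigma'$ minimizes them all. By (10), the signed errors of $w$ on $S_\sigma$ and $S_{\sigma'}$ differ by at least $\gamma2^{-D}Q^{-D/2}N_0/2$. By (2) and (11), they differ by at most $C\varepsilon D^{z/q}R^zN_0$. Therefore $\varepsilon RD2^DQ^{D/2}\ge1/C$, which contradicts (9) when $c_0$ is small enough. ■

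**Proposition 7 (Necessity).** Part b) of Theorem 1 holds.

*Proof.* If $\lambda\ge2$, the construction already lies in $\ell_\lambda$. If $\lambda<2$, its data and prototypes form a finite Euclidean set. Such a set embeds isometrically into $L_\lambda$ through Gaussian variables, and hence into some $\ell_\lambda^n$ [15]. With equal weights and a sufficiently large common range, all these points are crisp records, and $d_{TR}$ is a multiple of their $\ell_\lambda$ distance.

It remains to choose the parameters. We always take $J=\lfloor R^q\rfloor$.

*Case 1. Any $k$.* Take $D=Q=G=1$, $I=k$ and $R=c_0/(2\varepsilon)$. The resulting bound is $k\varepsilon^{-q}/C$.

*Case 2. $k\ge\varepsilon^{-q-z}$.* Keep $D$, $Q$ and $R$, and take $G=\lfloor R^z\rfloor$ and $I=\lfloor k/2\rfloor$. Then $GJ\le k/2$, and the bound is $k\varepsilon^{-q-z}/C$, which is of order $\Phi$.

*Case 3. $k<\varepsilon^{-q-z}$.* Let $D=\lceil\sqrt{\log_2(1/\varepsilon)}\,\rceil$. If $k<2D4^D$, Case 1 suffices, because $\Phi\le2k^2\varepsilon^{-q}$. Otherwise set
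$$R=\min\Big\{\Big(\frac k2\Big)^{1/(q+z)},\frac{c_0}{\varepsilon D2^D}\Big\},\qquad W=\frac{c_0}{\varepsilon RD2^D},$$
$$Q=\lfloor W^{2/D}\rfloor,\qquad G=\lfloor R^z\rfloor,\qquad I=\Big\lfloor\frac k{2DQ}\Big\rfloor .$$
For small $\varepsilon$ we have $R\ge2$ and $1\le W\le1/\varepsilon$. Thus $1\le Q\le4^D$, and (9) holds. Furthermore,
$$Q^D\ge2^{-D}W^2,\qquad I\ge2^{-CD}k,\qquad R\ge2^{-CD}k^{1/(q+z)},$$
where the last inequality uses $k<\varepsilon^{-q-z}$. Every coreset therefore has size at least
$$\tfrac12GJIQ^D\ge2^{-CD}kR^{q+z-2}\varepsilon^{-2}\ge2^{-CD}k^{2-2/(q+z)}\varepsilon^{-2}.$$
Taking the larger of this bound and that of Case 1 proves the claim. ■

## 4 Numerical Example

Consider the construction of Proposition 6 with $z=2$, $k=G=I=D=Q=1$, $R=10$, $J=10^\lambda$ and $\varepsilon=0.01$. We compare $\lambda=2$ with $\lambda=4$.

***Step 1.*** *Compute the two possible costs of a record.* For $\lambda=2$ they are $261$ and $301$. For $\lambda=4$ they are $\sqrt{23121}\approx152.06$ and $\sqrt{31201}\approx176.64$.

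***Step 2.*** *Compare two prototypes.* Let $\sigma_j$ be the sign of $w(x_j)-1$, with ties broken arbitrarily, and apply (2) to $\sigma$ and $-\sigma$. If the two costs are $A<A'$, then
$$\sum_j|w(x_j)-1|\le\varepsilon J\,\frac{A'+A}{A'-A}.$$

***Step 3.*** *Count the records.* Each omitted record adds 1 to the left side. A coreset must keep at least **86** of the 100 records for $\lambda=2$, and at least **8663** of the 10000 records for $\lambda=4$.

## 5 An Application to Fuzzy Multi-Criteria Decision Making

In [1], cities are scored by their distance to an ideal profile. Suppose that an agency monitors many alternatives and wants the average score for any target that it may adopt later. This is the case $k=z=1$. By Theorem 1, a weighted panel of about $\varepsilon^{-\max\{2,\lambda\}}$ alternatives serves all targets at once, however many indicators are used. In the worst case, this size is optimal up to logarithms.

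If the alternatives are to be grouped around $k$ profiles, the profiles can be optimized on the panel alone. By (2), an optimum for the panel is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal for the whole population. **Table 1** shows the required panel size.

**Table 1.** Exponent $e$ of the optimal size $\varepsilon^{-e+o(1)}$ for $z=2$

| | $k=1$ | $k=\varepsilon^{-2}$ | $k=\varepsilon^{-4}$ | $k=\varepsilon^{-6}$ |
|---|---|---|---|---|
| $1\le\lambda\le2$ | 2 | 5 | 8 | 10 |
| $\lambda=3$ | 3 | 26/5 | 42/5 | 11 |
| $\lambda=4$ | 4 | 6 | 26/3 | 12 |

A large $\lambda$ is useful for exposing critical weaknesses [1], and the table quantifies what that choice costs. All values of $\lambda$ up to 2 need panels with the same exponent. Beyond 2, the exponent grows with $\lambda$. Replacing crisp values by fuzzy numbers of any shape leaves it unchanged.

## 6 Conclusion

Clustering under the rescaling distance admits coresets whose size is independent of the number of records, the number of attributes and the fuzzy shapes. Formula (3) gives the optimal exponents for $k$-median and $k$-means, for every finite $\lambda$ and every relation between $k$ and $\varepsilon$. This includes all the finite Minkowski exponents on crisp data, and the Euclidean distance in particular.

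The result has limitations. The upper bound carries logarithmic factors, and for intermediate $k$ the lower bound loses a factor $2^{C\sqrt{\log(1/\varepsilon)}}$. The constants grow with $\lambda$, each coreset is built for fixed weights and ranges, and the lower bound concerns weighted subsets of the data. Removing the subpolynomial loss, treating $z>q$, and finding the corresponding formula for soft memberships remain open.
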